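\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\mE{\mathbb{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bg{\mathbf{g}}
\newcommand\bv{\mathbf{v}}
\newcommand\be{\mathbf{e}}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\bu{\mathbf{u}}
\newcommand\bW{\mathbf{W}}
\newcommand\bH{\mathbf{H}}
\newcommand\bK{\mathbf{K}}
\newcommand\bP{\mathbf{P}}
\newcommand\ox{\overline{\mathbf{x}}}
\newcommand\nE[1]{\|#1\|_{\mE}}

\begin{document}

\title{A Short Convergence Proof for Variance-Reduced Stochastic Quasi-Newton Methods in Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
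Zhang, Liu, So and Ling proved that decentralized stochastic quasi-Newton methods with gradient tracking and variance reduction converge linearly whenever the local Hessian inverse approximations have bounded positive eigenvalues. We give a short, self-contained proof of their theorem. It rests on two observations: (i) the conditional mean of the gradient tracker obeys a recursion with a single, orthogonal noise term; (ii) once its lower eigenvalue bound is subtracted, the Hessian inverse approximation is handled by one polarization identity, however it depends on the samples. One induction then replaces the spectral analysis of the error system. We keep the original step size, period and error norm, with their constants. The proof also improves the contraction factor per period from $0.9$ to $1/2$, and reduces the order of the sufficient batch size to its square root.
\end{abstract}

\section{Introduction}
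In decentralized learning, $n$ nodes of an undirected, connected network exchange information with their neighbors in order to find
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\mathbb{R}^d}~F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The cost $f_i$ is known only to node $i$ and is a finite sum,
\begin{equation*}
f_i(x)\triangleq\frac1{m_i}\sum_{l=1}^{m_i}f_{i,l}(x).
\end{equation*}
For large $m_i$, Zhang, Liu, So and Ling \cite{part1} proposed a framework in which every node multiplies a variance-reduced estimate of the global gradient by its own Hessian inverse approximation. Their main theorem gives explicit parameter ranges for linear convergence. The purpose of this paper is to prove that theorem by a much shorter argument.

\subsection{Decentralized Deterministic Algorithms}
With full local gradients, gradient tracking converges linearly for a fixed step size. Qu and Li \cite{qu} prove this through a linear system of inequalities for the consensus, optimality and tracking errors. Nedi\'c, Olshevsky and Shi \cite{nos} use a small gain argument. Both work with unsquared norms, a practice that we borrow. More recently, Wu and Wang \cite{wu} analyze a decentralized quasi-Newton method with a single potential function. Their result is a sublinear rate for nonconvex costs and full gradients.

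\subsection{Decentralized Stochastic Algorithms}
Stochastic gradient tracking is analyzed in \cite{pu,koloskova}, and Alghunaim \cite{alghunaim} gives a one-step Lyapunov analysis over time-varying networks. These works involve neither variance reduction nor Hessian approximations. Xin, Khan and Kar \cite{xin} combine gradient tracking with the stochastic variance reduced gradient (SVRG) of \cite{svrg}, and obtain a linear rate from a $3\times3$ error system.

The closest work is \cite{part1}, which extends the approach of \cite{xin} to quasi-Newton directions. Suitable Hessian inverse approximations are constructed in \cite{part2}, and \cite{journal} is the journal version. The statements quoted here are those of \cite{part1}. The main difficulty is that the approximations differ between nodes and depend on the current samples, so the search direction is biased. The proof in \cite{part1} uses eleven lemmas, two corollaries and a proposition. It bounds two $3\times3$ matrices entry by entry, estimates a determinant and an adjugate, and passes between two weighted norms. We are not aware of an earlier proof by a different route.

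Our proof consists of a variance bound, three one-step inequalities and one induction. Several ingredients have precedents. The variance bound is the usual one for SVRG \cite{svrg,xin,part1}. Orthogonality of the noise is a standard tool in stochastic gradient tracking \cite{pu,koloskova}. Our change of variable is a variant of subtracting the stochastic gradient from the tracker, as is done for example in \cite{alghunaim}; we subtract only its noise. Splitting a multiple of the identity off the Hessian inverse approximation comes from \cite{part1}, where the split is at the midpoint of the eigenvalue bounds. We split at the lower bound, which leaves a positive semidefinite remainder. Finally, our induction is a nonlinear form of the positive-vector test used in \cite{xin,part1}. We stop decreasing the inductive bound once it reaches the size of the error at the SVRG snapshot, so no matrix has to be inverted. Table~\ref{tab} compares the results.

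\begin{table}[t]
\centering
\caption{Guarantees for the same step size, period and error norm. The symbols are defined in Section~\ref{sec-main}.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
\hline
 & Upper bound on $160B$ & Factor per period\\ \hline
\cite[Theorems 1 and 2]{part1} & $\min\{1,\zeta\delta^2/\gamma^2\}$ & $0.9$\\ \hline
Theorem~\ref{thm} & $\min\{1,\sqrt{\zeta}\,\delta/\gamma\}$ & $0.5$\\ \hline
\end{tabular}
\end{table}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for an identity matrix, and $1_n$ for the all-ones vector. Local vectors are stacked as $\bx=[x_1;\cdots;x_n]$, with average $\ox=\frac1n\sum_i x_i$. We put $\nabla f(\bx)=[\nabla f_1(x_1);\cdots;\nabla f_n(x_n)]$ and $\bx^*=1_n\otimes x^*$. The matrices $\bW_\infty=\frac1n1_n1_n^\top\otimes I_d$ and $\bP=I-\bW_\infty$ are complementary orthogonal projections. For a random vector $\bz$, the norm $\nE{\bz}=(\mE\|\bz\|^2)^{1/2}$ comes from the inner product $\mE\langle\cdot,\cdot\rangle$, and orthogonality of random vectors refers to this inner product. For a positive vector $\bq$, we put $\|\bu\|_\infty^{\bq}=\max_i|u_i|/q_i$.

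\section{Problem Formulation and Algorithm}
This section recalls the assumptions and the framework of \cite{part1}.

\subsection{Problem Formulation}
\begin{assumption}[Convexity and $L$-smoothness]\label{asm-L}
Every $f_{i,l}$ is differentiable, and for all $x,y\in\mathbb{R}^d$,
\begin{equation*}
0\le f_{i,l}(x)-f_{i,l}(y)-\langle\nabla f_{i,l}(y),x-y\rangle\le\tfrac L2\|x-y\|^2.
\end{equation*}
\end{assumption}

By averaging, the same inequalities hold for $f_i$ and $F$. We need the following textbook consequence \cite{nesterov}.

\begin{lemma}\label{lem-smooth}
Under Assumption~\ref{asm-L}, each $\phi\in\{f_{i,l},f_i,F\}$ has an $L$-Lipschitz gradient and satisfies
\begin{equation*}
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).
\end{equation*}
\end{lemma}
\begin{proof}
Fix $y$ and write the right-hand side as $2L\psi(x)$. The function $\psi$ is nonnegative and differs from $\phi$ by an affine function. Hence $0\le\psi(x-\frac1L\nabla\psi(x))\le\psi(x)-\frac1{2L}\|\nabla\psi(x)\|^2$, which is the inequality. The Lipschitz property follows from $\psi(x)\le\frac L2\|x-y\|^2$.
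\end{proof}

\begin{assumption}[$\mu$-strong convexity]\label{asm-mu}
For some $\mu>0$ and all $x,y\in\mathbb{R}^d$,
\begin{equation*}
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.
\end{equation*}
\end{assumption}

Minimizing both sides over $y$ gives the first of the following inequalities, and Lemma~\ref{lem-smooth} gives the second:
\begin{equation}\label{PL}
2\mu\big(F(x)-F(x^*)\big)\le\|\nabla F(x)\|^2\le2L\big(F(x)-F(x^*)\big).
\end{equation}

\begin{assumption}[Mixing matrix]\label{asm-W}
The matrix $W\in\mathbb{R}^{n\times n}$ is nonnegative, symmetric and doubly stochastic. Its entry $w_{ij}$ is positive exactly when $i=j$ or $i$ and $j$ are neighbors in the connected network.
\end{assumption}

By the Perron--Frobenius theorem, $\sigma\triangleq\|W-\frac1n1_n1_n^\top\|<1$. The matrix $\bW=W\otimes I_d$ satisfies $\bW\bW_\infty=\bW_\infty\bW=\bW_\infty$. It therefore commutes with $\bP$, and for all $\bz$,
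\begin{equation}\label{mix}
\|\bW\bP\bz\|\le\sigma\|\bP\bz\|,\qquad\|(\bW-I)\bz\|\le2\|\bP\bz\|.
\end{equation}

\subsection{The General Framework}
Fix a step size $\alpha>0$, an integer period $T$, batch sizes $1\le b_i\le m_i$ and a starting point $\bx^0$. At a time $k$ with $tT\le k<(t+1)T$, node $i$ holds the snapshot $\tau_i^k=x_i^{tT}$. It draws a fresh, uniformly random subset $S_i^k\subseteq\{1,\ldots,m_i\}$ of size $b_i$ and forms
\begin{equation*}
v_i^k=\frac1{b_i}\sum_{l\in S_i^k}\big(\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(\tau_i^k)\big)+\nabla f_i(\tau_i^k).
\end{equation*}
Starting from $\bg^0=\bv^0=\nabla f(\bx^0)$, the iterates and the gradient trackers evolve by
\begin{equation}\label{alg}
\begin{aligned}
\bx^{k+1}&=\bW\bx^k-\alpha\bH^k\bg^k,\\
\bg^{k+1}&=\bW\bg^k+\bv^{k+1}-\bv^k.
\end{aligned}
\end{equation}
Here $\bH^k=\operatorname{diag}\{H_i^k\}$ collects the local Hessian inverse approximations. They may depend on the whole past and on the current batches.

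\section{Convergence Analysis}
Only the following property of the matrices $H_i^k$ is needed.

\begin{assumption}[Bounded Hessian inverse approximations]\label{asm-H}
For constants $0<M_1\le M_2$, every $H_i^k$ is symmetric and satisfies $M_1I\preceq H_i^k\preceq M_2I$.
\end{assumption}

Assumptions \ref{asm-L}--\ref{asm-H} are in force from now on. At each fixed time the iterates are bounded random vectors, so all expectations below are finite.

\subsection{Preliminaries}
Let $\cF^k$ be the history before the batches $S_i^k$ are drawn. It determines $\bx^k$ and the snapshots. Define
\begin{equation*}
\be^k=\bv^k-\nabla f(\bx^k),\quad\by^k=\bg^k-\be^k,\quad\bp^k=1_n\otimes\nabla F(\ox^k).
\end{equation*}
The noise satisfies $\mE[\be^k|\cF^k]=0$, and $\be^k=0$ when $T$ divides $k$. From \eqref{alg},
\begin{equation}\label{y}
\by^{k+1}=\bW\bg^k-\bv^k+\nabla f(\bx^{k+1}),
\end{equation}
so $\by^k$ is $\cF^k$-measurable for every $k$. That is, $\by^k=\mE[\bg^k|\cF^k]$.

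We measure the consensus error, the tracking error and the optimality gap by
\begin{gather*}
X_k=\nE{\bP\bx^k},\qquad Y_k=\tfrac1L\nE{\bP\by^k},\\
\Delta_k=\big(\tfrac{2n}L\mE[F(\ox^k)-F(x^*)]\big)^{1/2},
\end{gather*}
and we use the abbreviations
\begin{equation*}
N_k=\tfrac1L\nE{\be^k},\quad R_k=\tfrac1L\nE{\bg^k-\bp^k},\quad G_k=\tfrac1L\nE{\bg^k}.
\end{equation*}
In this notation, \eqref{PL} gives
\begin{equation}\label{p}
\mu L\Delta_k^2\le\nE{\bp^k}^2\le L^2\Delta_k^2.
\end{equation}

Induction on \eqref{alg} shows $\bW_\infty\bg^k=\bW_\infty\bv^k$, and hence $\bW_\infty\by^k=\bW_\infty\nabla f(\bx^k)$. Since $\bp^k=\bW_\infty\nabla f(\bW_\infty\bx^k)$ and $\nabla f$ is $L$-Lipschitz,
\begin{equation}\label{mean}
\nE{\bW_\infty\by^k-\bp^k}\le LX_k.
\end{equation}
The three terms of $\bg^k-\bp^k=(\bW_\infty\by^k-\bp^k)+\bP\by^k+\be^k$ are mutually orthogonal. Thus \eqref{mean} and \eqref{p} yield
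\begin{equation}\label{RG}
R_k^2\le X_k^2+Y_k^2+N_k^2,\qquad G_k\le R_k+\Delta_k.
\end{equation}

\subsection{Main Theorem}\label{sec-main}
Let $\delta=1-\sigma^2$, $\kappa_F=L/\mu$ and $\kappa_H=M_2/M_1$. As in \cite{part1}, set
\begin{equation*}
\zeta=\frac1{\kappa_F^2\kappa_H^2},\quad\gamma=1-\frac{M_1}{M_2},\quad B=\max_i\frac{m_i-b_i}{(m_i-1)b_i},
\end{equation*}
where a node with $m_i=1$ contributes $0$ to $B$. The error vector and its weights are also those of \cite{part1}:
\begin{equation*}
\bu^k=\begin{bmatrix}\mE\|\bP\bx^k\|^2\\[2pt]\frac{2n}L\mE[F(\ox^k)-F(x^*)]\\[2pt]\frac\delta{L^2}\mE\|\bP\bg^k\|^2\end{bmatrix},\quad
\bq=\begin{bmatrix}1\\[2pt]10\\[2pt]\frac{200(\zeta+16B)}\delta\end{bmatrix}.
\end{equation*}

\begin{theorem}\label{thm}
Under Assumptions \ref{asm-L}--\ref{asm-H}, suppose that
\begin{equation}\label{cond}
\begin{gathered}
\alpha\le\frac{\delta^2\mu M_1}{200L^2M_2^2},\qquad B\le\frac1{160}\min\Big\{1,\frac{\sqrt\zeta\,\delta}\gamma\Big\},\\
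T\ge\frac{2\log(280/(\zeta\delta^2))}{\alpha\mu M_1},
\end{gathered}
\end{equation}
where the minimum is $1$ if $\gamma=0$. Then, for all $t\ge0$ and $k\ge0$,
\begin{align}
\|\bu^{(t+1)T}\|_\infty^{\bq}&\le\tfrac12\|\bu^{tT}\|_\infty^{\bq},\label{rate}\\
\mE\|\bx^k-\bx^*\|^2&\le\frac{1400(1+\kappa_F)}{\zeta\delta^2}\,2^{-\lfloor k/T\rfloor}\|\bu^0\|_\infty^{\bq}.\label{rate-x}
\end{align}
\end{theorem}

With the largest admissible $\alpha$ and the smallest admissible $T$, node $i$ therefore needs
\begin{equation*}
\mathcal O\left(\Big(m_i+\frac{b_i\kappa_F^2\kappa_H^2}{\delta^2}\log\frac{2\kappa_F\kappa_H}\delta\Big)\log\frac1\epsilon\right)
\end{equation*}
sample gradients to reduce $\|\bu^{tT}\|_\infty^{\bq}$ by a factor $\epsilon$.

\begin{remark}
Theorem~\ref{thm} contains Theorems 1 and 2 of \cite{part1}. The conditions on $\alpha$ and $T$ are identical, because the product written there as $\zeta\widetilde\alpha$ equals $\alpha\mu M_1$. The condition $160B\le\min\{1,\zeta\delta^2/\gamma^2\}$ imposed there implies ours, since $\min\{1,a^2\}\le\min\{1,a\}$ for $a\ge0$. Our condition holds as soon as each $b_i$ equals $m_i$ or is at least $160\max\{1,\gamma\kappa_F\kappa_H/\delta\}$. In the corresponding threshold for \cite{part1}, this maximum is squared.
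\end{remark}

\begin{remark}
The algorithm in \cite{part1} lists the first direction as an input, whereas \eqref{alg} takes it to be $\bH^0\bg^0$. For any other first direction, the proof below applies unchanged to all periods $t\ge1$, so the linear rate is the same.
\end{remark}

\subsection{Linear Convergence Rate}
Put $h=\alpha LM_2$ and $r=\sqrt\zeta\le1$, so that $hr=\alpha\mu M_1$. The proof has four steps. Steps I, II and III bound the noise, the two network errors and the optimality gap, without any condition on the parameters. Step IV is the induction.

\subsubsection{\bf Step I}
The noise is controlled by the errors at the current point and at the snapshot.

\begin{lemma}\label{lem-noise}
For $tT\le k<(t+1)T$,
\begin{equation}\label{N}
N_k\le\sqrt B\,(X_k+\Delta_k+X_{tT}+\Delta_{tT}).
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\cF^k$, fix a node $i$, and write $m=m_i$, $b=b_i$. If $m=1$ then $e_i^k=0$, so let $m>1$. Put $a_l=\nabla f_{i,l}(x_i^k)-\nabla f_{i,l}(x_i^{tT})$ and $c_l=a_l-\frac1m\sum_ja_j$. Then $e_i^k=\frac1b\sum_{l\in S_i^k}c_l$ and $\sum_{l\ne j}\langle c_l,c_j\rangle=-\sum_l\|c_l\|^2$, so
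\begin{align*}
\mE[\|e_i^k\|^2|\cF^k]&=\frac1{b^2}\Big(\frac bm-\frac{b(b-1)}{m(m-1)}\Big)\sum_l\|c_l\|^2\\
&\le\frac Bm\sum_l\|a_l\|^2.
\end{align*}
Hence $LN_k\le\sqrt B\,D(\bx^k,\bx^{tT})$, where
\begin{equation*}
D(\bx,\bz)^2=\sum_{i=1}^n\frac1{m_i}\sum_{l=1}^{m_i}\mE\|\nabla f_{i,l}(x_i)-\nabla f_{i,l}(z_i)\|^2.
\end{equation*}
For every time $j$, Lemma~\ref{lem-smooth} gives $D(\bx^j,\bW_\infty\bx^j)\le LX_j$. It also gives $D(\bW_\infty\bx^j,\bx^*)\le L\Delta_j$, because the linear terms sum to zero by $\nabla F(x^*)=0$. Now apply the triangle inequality for $D$ along the points $\bx^k,\bW_\infty\bx^k,\bx^*,\bW_\infty\bx^{tT},\bx^{tT}$.
\end{proof}

\subsubsection{\bf Step II}
Since we track $\by^k$ in place of $\bg^k$, the noise at time $k+1$ does not enter the next recursions.

\begin{lemma}\label{lem-net}
For all $k\ge0$,
\begin{align}
X_{k+1}&\le\sigma X_k+hG_k,\label{X}\\
Y_{k+1}&\le\big(\sigma^2Y_k^2+4N_k^2\big)^{1/2}+2X_k+hG_k.\label{Y}
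\end{align}
\end{lemma}
\begin{proof}
We have $\nE{\alpha\bH^k\bg^k}\le hG_k$. Thus \eqref{alg} and \eqref{mix} give both \eqref{X} and $\nE{\bx^{k+1}-\bx^k}\le2X_k+hG_k$. Substituting $\bg^k=\by^k+\be^k$ and $\bv^k=\nabla f(\bx^k)+\be^k$ into \eqref{y}, we get
\begin{align*}
\bP\by^{k+1}={}&\bW\bP\by^k+(\bW-I)\be^k\\
&+\bP\big(\nabla f(\bx^{k+1})-\nabla f(\bx^k)\big).
\end{align*}
The first term is $\cF^k$-measurable and the second has zero conditional mean, so they are orthogonal. Their norms are at most $\sigma LY_k$ and $2LN_k$. The third term has norm at most $L(2X_k+hG_k)$. This proves \eqref{Y}.
\end{proof}

\subsubsection{\bf Step III}
We now deal with the bias of the direction $\bH^k\bg^k$.

\begin{lemma}\label{lem-gap}
For all $k\ge0$,
\begin{equation}\label{Delta}
\Delta_{k+1}^2\le(1-hr)\Delta_k^2+h\Big(X_k^2+\frac\gamma2R_k^2+hG_k^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
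We drop the superscript $k$ from $\bp,\bg,\by$ and $\bH$. Averaging \eqref{alg} gives $\ox^{k+1}-\ox^k=-\frac\alpha n\sum_iH_ig_i$, whose squared norm is at most $\frac{\alpha^2}n\|\bH\bg\|^2$. By the smoothness of $F$,
\begin{equation}\label{descent}
\Delta_{k+1}^2\le\Delta_k^2-\frac{2\alpha}L\mE\langle\bp,\bH\bg\rangle+h^2G_k^2.
\end{equation}
Write $\bH=M_1I+\bK$, where $0\preceq\bK\preceq\gamma M_2I$. For every realization of the samples,
\begin{align*}
4\langle\bp,\bK\bg\rangle&=\langle\bg+\bp,\bK(\bg+\bp)\rangle-\langle\bg-\bp,\bK(\bg-\bp)\rangle\\
&\ge-\gamma M_2\|\bg-\bp\|^2.
\end{align*}
Since $\bp=\bW_\infty\bp$ is $\cF^k$-measurable, \eqref{p} and \eqref{mean} give
\begin{align*}
2\mE\langle\bp,\bg\rangle=2\mE\langle\bp,\bW_\infty\by\rangle&\ge\nE{\bp}^2-\nE{\bW_\infty\by-\bp}^2\\
&\ge\mu L\Delta_k^2-L^2X_k^2.
\end{align*}
Combining the two bounds,
\begin{equation*}
\frac{2\alpha}L\mE\langle\bp,\bH\bg\rangle\ge hr\Delta_k^2-\alpha LM_1X_k^2-\frac{h\gamma}2R_k^2.
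\end{equation*}
Insert this into \eqref{descent} and use $\alpha LM_1\le h$.
\end{proof}

\subsubsection{\bf Step IV}
Assume \eqref{cond} from here on, and define
\begin{equation*}
C=\Big(\max\Big\{\frac{r^2}2,\frac{80B}\delta\Big\}\Big)^{1/2},\qquad A=\frac{\min\{r,\delta C\}}{20},
\end{equation*}
and $\theta=1-hr/2$. As $r,\delta,\gamma\le1$, the conditions on $\alpha$ and $B$ give
\begin{equation}\label{facts}
h\le\frac{r\delta^2}{200},\qquad80B\le\delta C^2\le\frac12,\qquad\gamma C^2\le\frac r2.
\end{equation}
For $s\ge0$, let $\mathcal P_k(s)$ denote the statement
\begin{equation*}
X_k\le As,\qquad Y_k\le Cs,\qquad\Delta_k\le s.
\end{equation*}
The next lemma shows that the common scale $s$ contracts as long as it dominates the error at the snapshot.

\begin{lemma}\label{lem-ind}
Let $tT\le k<(t+1)T$ and $X_{tT}+\Delta_{tT}\le1.9s$. Then $\mathcal P_k(s)$ implies $\mathcal P_{k+1}(\sqrt\theta\,s)$.
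\end{lemma}
\begin{proof}
As $A\le\frac1{20}$, \eqref{N} and \eqref{facts} give $N_k^2\le9Bs^2\le\delta C^2s^2/8$. As $A\le C/20$, \eqref{RG} then gives
\begin{equation*}
R_k^2\le\tfrac32C^2s^2,\qquad G_k\le(1+2C)s.
\end{equation*}
From $\delta C\le1$ and $r\le\min\{1,2C\}$ we get $\delta(1+2C)\le3$ and $r(1+2C)\le4C$. Therefore
\begin{equation*}
hG_k\le\frac{\delta\min\{3r,4\delta C\}}{200}s\le0.4\,\delta As,\qquad hG_k^2\le\frac{9r}{200}s^2.
\end{equation*}
Substitute these bounds into \eqref{X}, \eqref{Y} and \eqref{Delta}. Using $\sigma\le1-\delta/2$ in the first line below, $A\le\delta C/20$ in the second, and $A^2\le r/400$ and $\gamma C^2\le r/2$ in the third, we obtain
\begin{align*}
X_{k+1}&\le(\sigma+0.4\delta)As\le(1-0.1\delta)As,\\
Y_{k+1}&\le\sqrt{1-\delta/2}\,Cs+2.4As\le(1-0.25\delta+0.12\delta)Cs,\\
\Delta_{k+1}^2&\le(1-hr)s^2+hr\big(\tfrac1{400}+\tfrac38+\tfrac9{200}\big)s^2\le\theta s^2.
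\end{align*}
Since $1-0.1\delta\le\theta\le\sqrt\theta$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
At multiples of $T$ we have $\by^k=\bg^k$, so
\begin{equation}\label{U}
U_t\triangleq\|\bu^{tT}\|_\infty^{\bq}=\max\Big\{X_{tT}^2,\frac{\Delta_{tT}^2}{10},\frac{\delta^2Y_{tT}^2}{200(r^2+16B)}\Big\}.
\end{equation}
The definitions of $A$ and $C$ give
\begin{equation}\label{compare}
\frac{r^2\delta^2}{800}\le A^2\le\frac1{400},\qquad\frac{\delta^2C^2}5\le r^2+16B\le3C^2.
\end{equation}
Fix $t$ and define $s_j\ge0$ by
\begin{equation*}
s_j^2=\max\Big\{\frac{1400\,\theta^j}{r^2\delta^2},\,5\Big\}U_t,\qquad0\le j\le T.
\end{equation*}
We claim that $\mathcal P_{tT+j}(s_j)$ holds for all these $j$.

For $j=0$, \eqref{U} and \eqref{compare} give $X_{tT}^2\le U_t\le A^2s_0^2$, $Y_{tT}^2\le600C^2U_t/\delta^2\le C^2s_0^2$ and $\Delta_{tT}^2\le10U_t\le s_0^2$. For $j<T$, the bound $s_j^2\ge5U_t$ ensures
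\begin{equation*}
X_{tT}+\Delta_{tT}\le(1+\sqrt{10})\sqrt{U_t}\le1.9s_j.
\end{equation*}
Since $\sqrt\theta\,s_j\le s_{j+1}$, Lemma~\ref{lem-ind} carries the claim from $j$ to $j+1$.

The condition on $T$ gives $\theta^T\le e^{-hrT/2}\le r^2\delta^2/280$, so $s_T^2=5U_t$. The claim for $j=T$, together with \eqref{U} and \eqref{compare}, now yields
\begin{equation*}
U_{t+1}\le\max\big\{\tfrac1{400},\tfrac1{10},\tfrac1{40}\big\}\cdot5U_t=\tfrac12U_t,
\end{equation*}
which is \eqref{rate}. Finally, for $tT\le k<(t+1)T$, strong convexity and the claim give
\begin{align*}
\mE\|\bx^k-\bx^*\|^2&=X_k^2+n\,\mE\|\ox^k-x^*\|^2\\
&\le X_k^2+\kappa_F\Delta_k^2\le(1+\kappa_F)s_0^2.
\end{align*}
As $s_0^2=1400U_t/(\zeta\delta^2)$ and $U_t\le2^{-t}U_0$, this is \eqref{rate-x}.
\end{proof}

\section{Conclusions}
We have given an elementary proof of the linear convergence theorem of Zhang, Liu, So and Ling. Passing to the conditional mean of the tracker leaves one orthogonal noise term, and polarization bounds the bias caused by the Hessian inverse approximations. The three errors are then controlled by a single scale, which decreases geometrically until it reaches the size of the snapshot error. The argument covers the whole original parameter range, permits smaller batches, and shows that the error is at least halved in every period.

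\end{document}
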